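\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\Sol}{\mathcal S}
\newcommand{\risk}{\mathcal L}
\newcommand{\U}{\mathsf U}
\newcommand{\X}{\mathsf X}
\newcommand{\K}{\mathsf K}
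\newcommand{\dep}{\mathscr D}
\newcommand{\wid}{\mathscr W}
\newcommand{\bits}{\mathscr B}
\newcommand{\Spoly}{\mathsf S^{\mathrm{poly}}}
\newcommand{\Sstab}{\mathsf S^{\mathrm{stab}}}
\newcommand{\Ssm}{\mathsf S^{\mathrm{smooth}}}
\newcommand{\one}{\mathbf 1}

\title{Optimal Sample Complexity of Fourier Neural Operators\\
for Dissipative Evolution Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove optimal learning rates for Fourier neural operators (FNOs) trained on time-$T$ maps of dissipative evolution equations. For operators that admit a stable and accurate spectral discretization with polynomial nonlinearity, Chandramoorthy, Sanz-Alonso and Waniorek bounded the mean squared error after $M$ samples by a multiple of $M^{-1/(6+2d/a)}$, where $d$ is the spatial dimension and $a>d/2$ is the smoothness of the inputs. We show that least squares over a multilevel class of FNOs attains the rate $M^{-1}$, and that no estimator does better. The rate holds on their entire class if $a>d$ or if the equation is $L^2$-subcritical. It holds for every $a>d/2$ when the numerical trajectories are bounded pointwise. In the remaining cases we obtain $M^{-2a/(a+d)}$ up to logarithms. We prove corresponding bounds for non-polynomial nonlinearities and in higher Sobolev norms. For the Navier--Stokes, Allen--Cahn and Cahn--Hilliard equations, the exponents $1/8$, $1/7$ and $1/7$ all become $1$. We also show that no tuning of the original single-level FNO class can guarantee the optimal rate.
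\end{abstract}

\section{Introduction}
A Fourier neural operator (FNO) is often trained to advance the state of a physical system by a fixed time $T$. Each training pair $(u(0),u(T))$ costs a simulation or an experiment, so one would like to know how many pairs are needed. We study this question for equations on the torus $\T^d$ of the form
\begin{equation}\label{eq:pde}
\partial_tu+\A u+\D g(u)=f.
\end{equation}
Here $\A$ is a dissipative Fourier multiplier of order $\beta$, $\D$ is a differential operator of order $s\le\beta/2$, and $g$ acts pointwise. None of $\A,\D,g,f$ is known to the learner.

Chandramoorthy, Sanz-Alonso and Waniorek \cite{CSW} showed that polynomially many samples suffice whenever the time-$T$ map has a stable and accurate spectral discretization. For inputs in an $H^a$ ball and polynomial $g$ of degree $p$, their Theorem 3.6 bounds the mean squared error of an FNO trained on $M$ samples by a multiple of $M^{-1/(6+2d/a)}$. To our knowledge this is the best bound available for their class. Its exponent stays below $1/6$ however smooth the inputs are. We improve it as shown in Table~\ref{tab}.

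\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Operators & Rate in \cite{CSW} & Rate proved here\\\hline\hline
Polynomial $g$, with $a>d$ or $d(p-1)<2(\beta-s)$ & $M^{-1/(6+2d/a)}$ & $M^{-1}$\\
Polynomial $g$, pointwise stable scheme & $M^{-1/(6+2d/a)}$ & $M^{-1}$\\
Polynomial $g$, all other cases & $M^{-1/(6+2d/a)}$ & $M^{-2a/(a+d)}\log^3M$\\\hline
Navier--Stokes & $M^{-1/8}$ & $M^{-1}$\\
Allen--Cahn and Cahn--Hilliard & $M^{-1/7}$ & $M^{-1}$\\
Cahn--Hilliard with logarithmic potential & slower than $M^{-1/7}$ & $M^{-1}$\\\hline
\end{tabular}
\caption{Mean squared error at a fixed confidence level. At the level $1-1/M$ used in \cite{CSW}, each $M^{-1}$ becomes $M^{-1}\log M$, which is again optimal over the class.}\label{tab}
\end{table}

The guiding idea is to use the spectral method at every resolution. We write the target as a telescoping sum of corrections on finer and finer grids. A correction of size $\eps$ can be described with about $\eps^{-q}$ bits, where $q=d/a$ for pointwise stable schemes. Since the data are noiseless, this correction is learned incorrectly only on a set of inputs of probability about $\eps^{-q}/M$. If the architecture prevents the correction from exceeding its natural size, these mistakes cost $\eps^{2-q}/M$. The costs are summable over geometric scales when $q<2$. For $q=d/a$ this is the standing assumption $a>d/2$.

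The argument has three parts. We first build an FNO in which the size of each correction is limited by a fixed gate. We then emulate each spectral scheme by a weight-tied FNO and count the bits in its weights. Finally, we compare empirical and population errors one scale at a time.

\subsection{Related Works}
\paragraph{Fourier Neural Operators}
FNOs are due to Li et al.\ \cite{Li}. The analysis of FNOs by emulation of spectral solvers goes back to \cite{KLMi}, and Picard iteration plays a similar role in \cite{FTO}. From \cite{CSW} we take the operator classes, the emulation of a time step on a dealiased grid, and the use of dissipation to absorb $\D$ in the error estimate. Our pointwise networks come from \cite{Y,SH}. Measuring a network by the bits in its quantized weights is standard; see \cite{BGKP}.

\paragraph{Statistical Guarantees for Operator Learning}
Lipschitz operators cannot be learned at an algebraic rate, whereas operators that FNOs approximate efficiently can \cite{KLMh}. For such approximation classes the Monte Carlo rate is a barrier \cite{GLT}. Faster rates hold for holomorphic operators under quasi-uniform input measures \cite{ADM}. They do not conflict with our lower bound, which concerns arbitrary input measures. Recent work treats holomorphic operators with noise \cite{HWZ} and linear operators with multiscale structure \cite{CS,LSZ}; it does not cover the classes considered here. The survey \cite{BFN} asks when empirical risk minimization is optimal for classes arising from PDEs. We give such a result in the distribution-free setting.

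\paragraph{Fast Rates and Multilevel Methods}
It is known that noiseless regression can converge at a rate close to $1/M$ over infinite-dimensional classes. See the optimistic rates of \cite{SST} and the entropy integral for online regression in \cite{DMM}; scale-sensitive bounds go back at least to \cite{BL}. Proposition~\ref{prop:stat} is an elementary version of this principle for function-valued outputs. Predictors built from increments at several scales appear in online learning \cite{GG} and in surrogate modelling \cite{LMM,Row}. Our contribution is to show that the classes of \cite{CSW} fall under this principle, and to construct an FNO class on which every least squares solution benefits from it.

\subsection{Main Contributions and Outline}
\begin{itemize}
\item \textbf{Multilevel FNOs.} Section~\ref{sec:fno} defines the hypothesis class. Its members are ordinary ReLU FNOs. Theorem~\ref{thm:approx} shows that they reach accuracy $\eps$ with entropy $\eps^{-1-d/a}$, or $\eps^{-d/a}$ under pointwise stability, up to logarithms. The corresponding bound in \cite{CSW} is $\eps^{-4-d/a}$.
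\item \textbf{Optimal learning rates.} Theorem~\ref{thm:learn} is the main result. Theorem~\ref{thm:sob} extends it to higher Sobolev norms, a question raised in \cite[Section 5]{CSW}.
\item \textbf{Lower bounds.} Theorem~\ref{thm:lower} matches the rate $M^{-1}$ together with its dependence on the confidence level. It also shows that single-level least squares cannot guarantee a rate better than $M^{-2a/(2a+d)}$.
\item \textbf{Smooth nonlinearities.} Section~\ref{sec:smooth} improves \cite[Theorem 4.4]{CSW}. For scalar equations the rate is $M^{-1}$ as soon as $g$ is bounded and Lipschitz.
\end{itemize}
All proofs not given in the text are in the appendices.

\section{Multilevel Fourier Neural Operators}\label{sec:fno}
\subsection{Background: Function Spaces and FNOs}
We give $\T^d=(\R/2\pi\Z)^d$ total mass one and write $\|\cdot\|$ for the $L^2$ norm. States take values in $\R^{d_*}$, and $\|u\|_{H^\omega}^2=\sum_k(1+|k|^2)^\omega|\hat u(k)|^2$. Fix $T,U>0$ and $a>d/2$, and let $\U_a=\{u:\|u\|_{H^a}\le U\}$. The letter $r$ denotes a constant that may change from line to line. It depends only on the fixed parameters of the operator class and, where relevant, on $\omega$.

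Let $\K_N=\{k\in\Z^d:\|k\|_\infty\le N\}$, let $L^2_N$ be the space of real trigonometric polynomials with frequencies in $\K_N$, and let $\Pi_N$ be the orthogonal projection onto it. Let $\I_N$ be interpolation into $L^2_N$ on the grid $\X_N=\frac{2\pi}{2N+1}\{0,\dots,2N\}^d$. We identify elements of $L^2_N$ with their grid values, and use the standard facts \cite{Guo}
\begin{gather}
\|v\|^2=\frac1{|\X_N|}\sum_{x\in\X_N}|v(x)|^2,\qquad
\|v\|_\infty\le(2N+1)^{d/2}\|v\|\qquad(v\in L^2_N),\label{eq:nik}\\
\|u\|_\infty+\|\I_Nu\|_{H^a}+N^a\|u-\I_Nu\|\le r\|u\|_{H^a}\qquad(u\in H^a).\label{eq:interp}
\end{gather}

We use the definition of an FNO in \cite[Section 2]{CSW}. An FNO with cutoff $n$ applies $\I_n$, then a pointwise linear lifting, then hidden layers of the form
\[
v\mapsto\I_n\sigma(Wv+\mathcal Kv+b),\qquad\sigma(z)=\max\{z,0\},
\]
and finally a pointwise linear projection. In each layer, $W$ is a matrix, $\mathcal K$ is a matrix-valued Fourier multiplier on $\K_n$ that preserves real functions, and $b\in L^2_n$. The depth $\dep$ is the number of hidden layers and the width $\wid$ is the largest number of channels.

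The \emph{length} of a nonzero dyadic rational $w$ is the least integer $b\ge1$ with $2^bw\in\Z$ and $|w|\le2^b$. Zero has length zero, and all other reals have infinite length. The \emph{bit length} $\bits$ of a network is the sum of the lengths of its real parameters. For an FNO these are the matrix entries and the real and imaginary parts of the Fourier coefficients of the multipliers and biases.

\subsection{The Multilevel Architecture}
The levels $\ell=0,1,2,\dots$ have resolution, accuracy and number of time steps
\[
N_\ell=(3^\ell-1)/2,\qquad\eps_\ell=3^{-a\ell},\qquad J_\ell=\lceil T/\eps_\ell\rceil.
\]
We choose a constant $r_*\ge1$, nondecreasing cutoffs $n_\ell\ge N_\ell$ such that $2n_\ell+1$ is a power of $3$, and budgets $\dep_\ell,\wid_\ell,\bits_\ell\ge1$. A \emph{cell} of level $\ell\ge1$ is any FNO $\Theta_\ell$ on $\R^{d_*}$-valued functions with cutoff $n_\ell$ and
\[
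\dep(\Theta_\ell)\le\dep_\ell,\qquad\wid(\Theta_\ell)\le\wid_\ell,\qquad\bits(\Theta_\ell)\le\bits_\ell.
\]
A cell defines the weight-tied \emph{block}
\[
\Psi_\ell=\I_{N_\ell}\circ\underbrace{\Theta_\ell\circ\dots\circ\Theta_\ell}_{J_\ell\text{ times}}\circ\,\I_{N_\ell},
\]
and we set $\Psi_0=0$. Blocks are combined through gates, which are not trained.

\begin{lemma}[Gate]\label{lem:gate}
For each $\ell\ge1$ there is an FNO $\mathcal N_\ell$ with cutoff $N_\ell$, width at most $r$ and depth at most $r\ell$ such that, for all $v\in L^2_{N_\ell}$, we have $\|\mathcal N_\ell(v)\|\le2r_*\eps_\ell$, and $\mathcal N_\ell(v)=v$ whenever $\|v\|\le r_*\eps_\ell$.
\end{lemma}

The class of \emph{multilevel FNOs} with $L$ levels is
\begin{equation}\label{eq:Sigma}
\Sigma_L=\Bigl\{\Psi=\sum_{\ell=1}^L\mathcal N_\ell\circ(\Psi_\ell-\Psi_{\ell-1}):\ \Theta_\ell\text{ is a cell of level }\ell\Bigr\},\qquad\Sigma_0=\{0\}.
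\end{equation}
The only constraints on the trainable parameters are the three budgets. In particular, a cell need not resemble a numerical scheme.

\begin{proposition}\label{prop:struct}
Let $\Psi\in\Sigma_L$.
\begin{enumerate}
\item[(i)] On $\U_a$, $\Psi$ equals a single FNO with cutoff $n_L$, width at most $r\max_{\ell\le L}\wid_\ell$ and depth at most $r\sum_{\ell=1}^L(J_\ell\dep_\ell+\ell)$. It takes values in $L^2_{N_L}$.
\item[(ii)] For $0\le\ell\le L$, the sum $\Psi^{[\ell]}\in\Sigma_\ell$ of the first $\ell$ terms of $\Psi$ satisfies $\sup_u\|\Psi(u)-\Psi^{[\ell]}(u)\|\le3r_*\eps_\ell$.
\item[(iii)] If $n_\ell,\dep_\ell,\wid_\ell\le e^{r\ell}$ for all $\ell\ge1$, then $\log|\Sigma_L|\le r\sum_{\ell=1}^L\ell\,\bits_\ell$.
\end{enumerate}
\end{proposition}

\section{Equations with Polynomial Nonlinearity}\label{sec:poly}
\subsection{Spectral Methods and Operator Classes}\label{ssec:class}
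We recall the schemes of \cite[Section 3.1]{CSW}. Fix $\beta>0$, $c\in(0,1]$, $\gamma\ge0$, $\eta\in[0,1)$, integers $0\le s\le\beta/2$, $p\ge2$ and $\tilde d\ge1$, and bounds $C_D,C_g>0$ and $F\ge0$. A \emph{spectral step} is a map on $L^2_N$ of the form
\begin{equation}\label{eq:step}
\Sol_{\tau,N}(v)=\mathcal B\bigl((\tau^{-1}+\gamma\A^\eta)v-\D g(v)+f\bigr),\qquad
\mathcal B=(\tau^{-1}+\gamma\A^\eta+\A)^{-1}\mathcal P_N,
\end{equation}
where:
\begin{enumerate}
\item $\mathcal P_N$ and $\A$ are Fourier multipliers that preserve real functions. The symbol $P(k)$ of $\mathcal P_N$ is an orthogonal projection and vanishes outside $\K_N$. The symbol $A(k)$ is Hermitian, commutes with $P(k)$, and has spectrum in $[c|k|^\beta,|k|^\beta]$.
\item $\D$ is a differential operator of order at most $s$ from $\R^{\tilde d}$-valued to $\R^{d_*}$-valued functions, with constant coefficients bounded by $C_D$.
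\item $g:\R^{d_*}\to\R^{\tilde d}$ is a polynomial of degree at most $p$ with coefficients bounded by $C_g$.
\item $\|f\|_\infty\le F$.
\end{enumerate}
Fix a Borel set of inputs $\U\subseteq\U_a$, constants $V,R>0$ and a threshold $N_*\in\N$. The class $\Spoly$ consists of the maps $\Sol:\U\to L^2$ that satisfy the following condition.

\begin{condition}\label{cond}
For all $N\ge N_*$ and $J\in\N$ with $\tau:=T/J\le N^{-a}$, there is a spectral step whose iterates $v^j=\Sol_{\tau,N}^j(\I_Nu)$ satisfy, for every $u\in\U$,
\[
\max_{1\le j\le J}\|v^j\|\le V\quad\text{(stability)},\qquad
\|v^J-\Sol(u)\|\le RN^{-a}\quad\text{(accuracy)}.
\]
\end{condition}

\begin{remark}
For $\U=\U_a$, the class $\Spoly$ contains the class defined by \cite[Condition 3.3]{CSW}, which requires an error $O(N^{-a}+\tau)$ without any relation between $N$ and $\tau$. The stability clause there is worded for large $j$. The proof of \cite[Theorem 3.4]{CSW} applies it to all iterates up to time $T$, and treats the constants and thresholds as uniform over the class. We read it in the same way.
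\end{remark}

Given $V_\infty>0$, let $\Sstab\subseteq\Spoly$ be the subclass for which the steps in Condition~\ref{cond} can also be chosen \emph{pointwise stable}, meaning that $\max_{0\le j\le J}\|v^j\|_\infty\le V_\infty$. This property is often automatic.

\begin{proposition}\label{prop:stab}
For a suitable $V_\infty$ depending only on the other parameters, the following hold.
\begin{enumerate}
\item[(i)] In the $L^2$-subcritical case $d(p-1)<2(\beta-s)$, we have $\Sstab=\Spoly$.
\item[(ii)] Suppose that the steps for $\Sol\in\Spoly$ are accurate along the trajectory: for each $u\in\U$ there is a path $(u(t))_{0\le t\le T}$, independent of $N$ and $J$, with $\|v^j-u(j\tau)\|\le RN^{-a}$ for $1\le j\le J$. Then $\Sol\in\Sstab$.
\end{enumerate}
\end{proposition}

\subsection{Approximation Bound}
In the rest of this section $\mathsf S$ is one of the two classes, and
\[
q=\frac da\quad\text{if }\mathsf S=\Sstab,\qquad q=1+\frac da\quad\text{if }\mathsf S=\Spoly.
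\]
We define $\Sigma_L$ by letting $2n_\ell+1$ be the least power of $3$ that is at least $p3^\ell$, and by taking
\begin{equation}\label{eq:budget}
\dep_\ell=r_*\ell\,\eps_\ell^{d/a-q},\qquad\wid_\ell=r_*,\qquad\bits_\ell=r_*\ell\,\eps_\ell^{-q}.
\end{equation}

\begin{theorem}[Approximation Bound]\label{thm:approx}
There is $r_*$, depending only on the parameters of $\mathsf S$, such that for all $L\ge0$ and $\Sol\in\mathsf S$,
\[
\min_{\Psi\in\Sigma_L}\ \sup_{u\in\U}\|\Psi(u)-\Sol(u)\|\le r_*\eps_L,\qquad\log|\Sigma_L|\le rL^2\eps_L^{-q}.
\]
\end{theorem}

We fix this $r_*$. By Proposition~\ref{prop:struct}, the networks have bounded width and cutoff $O(\eps_L^{-1/a})$. Their depth is $O(L\eps_L^{-2})$ for $\Spoly$ and $O(L\eps_L^{-1})$ for $\Sstab$. These three sizes are of no larger order than in \cite[Theorem 3.4]{CSW}.

\subsection{Learning Bound}
Let $\mu$ be any probability measure on $\U$, and let $u^{(1)},\dots,u^{(M)}$ be independent draws from $\mu$. The empirical and population risks are
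\[
\hat\risk(\Psi,\Sol)=\frac1M\sum_{m=1}^M\|\Psi(u^{(m)})-\Sol(u^{(m)})\|^2,\qquad
\risk(\Psi,\Sol)=\E_{u\sim\mu}\|\Psi(u)-\Sol(u)\|^2.
\]
An empirical risk minimizer (ERM) is any minimizer $\hat\Psi_\Sol$ of $\hat\risk(\cdot,\Sol)$ over the finite set $\Sigma_L$.

\begin{theorem}[Learning Bound]\label{thm:learn}
Let $M\ge2$ and $t\in(0,1)$. With probability at least $1-t$, the following holds for every $L$ with $\eps_L\le M^{-1/2}$ and every choice of ERMs.
\begin{enumerate}
\item[(i)] If $\mathsf S=\Sstab$, or if $\mathsf S=\Spoly$ and $a>d$, then
\[
\sup_{\Sol\in\mathsf S}\risk(\hat\Psi_\Sol,\Sol)\le r\,\frac{\log(e/t)}M.
\]
\item[(ii)] If $\mathsf S=\Spoly$ and $d/2<a\le d$, then
\[
\sup_{\Sol\in\mathsf S}\risk(\hat\Psi_\Sol,\Sol)\le rM^{-\frac{2a}{a+d}}\log^3M+r\,\frac{\log(e/t)}M.
\]
\end{enumerate}
The constant $r$ does not depend on $\mu$, $M$, $t$ or $L$.
\end{theorem}

By Proposition~\ref{prop:stab}, part (i) covers all of $\Spoly$ in the subcritical case. The exponent in (ii) always exceeds $2/3$. Since the bound holds for all large $L$, the number of levels does not have to be balanced against $M$.

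Theorem~\ref{thm:learn} is the case $\omega=0$ of the next result, in which training still uses only the $L^2$ loss.

\begin{theorem}[Learning Bound in Sobolev Norms]\label{thm:sob}
Let $0\le\omega<a$, $\kappa=2(1-\omega/a)$, $M\ge2$ and $t\in(0,1)$. With probability at least $1-t$, for every $L$ with $\eps_L\le M^{-1/\max\{\kappa,q\}}$, every $\Sol\in\mathsf S$ and every ERM,
\begin{equation}\label{eq:rate}
\E_{u\sim\mu}\|\hat\Psi_\Sol(u)-\Sol(u)\|_{H^\omega}^2\le r\,\frac{\log(e/t)}M+
\begin{cases}0,&q<\kappa,\\ rM^{-\kappa/q}\log^3M,&q\ge\kappa.\end{cases}
\end{equation}
In particular, $\Sstab$ is learned at the rate $M^{-1}$ in $H^\omega$ for every $\omega<a-d/2$.
\end{theorem}

\begin{remark}
The proof uses only that $\hat\risk(\hat\Psi_\Sol,\Sol)\le r_*^2\eps_L^2$. By the proof of Theorem~\ref{thm:approx}, this also holds if each block is trained separately to minimize its largest error on the data. As in \cite{CSW}, no claim is made about the computational cost of training.
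\end{remark}

\subsection{Lower Bounds}
An \emph{estimator} is any measurable rule, possibly randomized, that maps the data to an operator. It may depend on $\mu$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\U=\U_a$, and let $V,V_\infty,R$ be large enough in terms of the other parameters. There is $c_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For all $M$ and $e^{-M}\le t\le1/4$ there is a measure $\mu$ such that every estimator $\hat\Sol$ satisfies
\[
\sup_{\Sol\in\Sstab}\mathbb P\Bigl[\risk(\hat\Sol,\Sol)\ge c_0\frac{\log(1/t)}M\Bigr]\ge t.
\]
\item[(ii)] Let $\Sigma$ be the class of all FNOs with cutoff $N$, depth $\dep\ge r\log(2N)$, width $\wid\ge r$, real weights bounded by some $\mathscr S\ge r$, and $\sup_{u\in\U_a}\|\Psi(u)\|\le2V$. For every $M$ there are $\mu$ and $\Sol\in\Sstab$ such that, with probability at least $1/2$, some minimizer of $\hat\risk(\cdot,\Sol)$ over $\Sigma$ has risk at least $c_0M^{-2a/(2a+d)}$.
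\end{enumerate}
The operators used in both parts belong to the original classes of \cite{CSW}.
\end{theorem}

Part (i) shows that Theorem~\ref{thm:learn}(i) is sharp in both $M$ and $t$. The hypothesis class of \cite[Theorem 3.6]{CSW} has the form in (ii) for each value of its accuracy parameter, once its constant is large. A bound of order $M^{-1}$ for all ERMs therefore requires a different hypothesis class.

\subsection{Examples: Three Dissipative PDEs}
On $\T^2$, consider the Navier--Stokes equations with $a=2$, and the Allen--Cahn and Cahn--Hilliard equations with $a=4$. In \cite[Section 3.4]{CSW}, a scheme for each equation is written in the form \eqref{eq:step}, and the estimates
\begin{equation}\label{eq:known}
\|v^j\|\le V,\qquad\|v^j-u(j\tau)\|\le C_1e^{C_2j\tau}(N^{-a}+\tau)\qquad(j\ge1)
\end{equation}
are collected from the numerical literature for small $\tau$, with $u(t)$ the exact solution. The learning bounds in \cite[Corollaries 3.8--3.10]{CSW} rest on these estimates, and we use the same input. Let $\U\subseteq\U_a$ be a set of initial data to which they apply.

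\begin{corollary}
Let $\Sol$ be the time-$T$ map of one of these equations, let $\mu$ be a probability measure on $\U$, and let $0\le\omega<a-1$. Use \eqref{eq:budget} with $q=2/a$ and $\eps_L\le M^{-a/2}$. With probability at least $1-t$, every ERM satisfies
\[
\E_{u\sim\mu}\|\hat\Psi_\Sol(u)-\Sol(u)\|_{H^\omega}^2\le r\log(e/t)/M.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:known} and Proposition~\ref{prop:stab}(ii), $\Sol\in\Sstab$. Apply Theorem~\ref{thm:sob}.
\end{proof}

The proof of Theorem~\ref{thm:lower}(i) needs only two operators that agree at $0$ and differ at one other input. It therefore applies to the unforced Navier--Stokes equations with a viscosity known to be one of two values, since the shear flow $(\sin x_2,0)$ decays at a rate equal to the viscosity.

\section{Equations with Smooth Nonlinearity}\label{sec:smooth}
\subsection{Operator Class and Approximation Bound}
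Fix an integer $\alpha\ge1$. We now assume that the components of $g$ and their weak derivatives up to order $\alpha$ are bounded by $C_g$ on $\R^{d_*}$, and understand $\D g(v)$ as a distribution. Let $\Ssm$ be the class defined by Condition~\ref{cond} with these steps. It contains the class of \cite[Condition 4.1]{CSW}, where it is also assumed that $P(0)=0$, $\alpha>d/2$ and $\alpha\ge s+1$. Set
\[
\chi=\max\Bigl\{\frac d2+s-\beta,0\Bigr\}<\frac d2,\qquad
q=\max\Bigl\{\frac da,\ \frac{d_*}\alpha+\frac{d_*\chi}a\Bigr\}.
\]
Let $2n_\ell+1$ be the least power of $3$ that is at least $r_*\eps_\ell^{-1-(d+1)/a}$, and take
\[
\dep_\ell=r_*\ell,\qquad\wid_\ell=r_*\ell^{d_*}\eps_\ell^{-q},\qquad\bits_\ell=r_*\ell^{d_*+3}\eps_\ell^{-q}.
\]

\begin{theorem}[Approximation Bound]\label{thm:approxsm}
For a suitable $r_*$, all $L\ge0$ and all $\Sol\in\Ssm$,
\[
\min_{\Psi\in\Sigma_L}\ \sup_{u\in\U}\|\Psi(u)-\Sol(u)\|\le r_*\eps_L,\qquad\log|\Sigma_L|\le rL^{d_*+4}\eps_L^{-q}.
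\]
\end{theorem}

\subsection{Learning Bound}
\begin{theorem}[Learning Bound]\label{thm:learnsm}
Theorem~\ref{thm:sob} holds for $\Ssm$ with this $q$, and with $\log^{d_*+5}M$ in place of $\log^3M$. Conversely, if $\U=\U_a$ and $V,R$ are large enough, then for some $c_0>0$ and all $M\ge2$,
\[
\sup_\mu\ \inf_{\hat\Sol}\ \sup_{\Sol\in\Ssm}\E\,\risk(\hat\Sol,\Sol)\ge c_0M^{-\min\{1,\,2\alpha/d_*\}}.
\]
\end{theorem}

The $L^2$ exponent is thus $\min\{1,2/q\}$. The exponent in \cite[Theorem 4.4]{CSW} is $1/(5+\rho)$, with $\rho\ge2d/a+d_*d/a+2d_*/\alpha\ge2q$. For scalar equations, $\chi<a$ gives $q<2$, so the rate is $M^{-1}$ already for $\alpha=1$. If $\beta-s\ge d/2$, the upper and lower bounds match for all $\alpha$ and $d_*$, up to logarithms when $\alpha\le d_*/2$. The lower bound $M^{-1}$ holds within the mean-zero class of \cite{CSW}, while the bound $M^{-2\alpha/d_*}$ uses $P(0)\neq0$.

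\subsection{Example: The Logarithmic Potential}
Consider the Cahn--Hilliard equation on $\T^2$ with the Flory--Huggins potential, for admissible initial data in $\U_5$ that are uniformly separated from $\pm1$. By \cite[Section 4.4]{CSW}, its time-$T$ map lies in $\Ssm$ with $d_*=1$, $\beta=4$, $s=2$, $a=5$ and $\alpha=3$. Hence $\chi=0$ and $q=2/5$, and Theorem~\ref{thm:learnsm} gives the following.

\begin{corollary}
For this equation, if $\eps_L\le M^{-5/2}$ and $0\le\omega<4$, then with probability at least $1-t$ every ERM has mean squared $H^\omega$ error at most $r\log(e/t)/M$.
\end{corollary}

\section{Conclusions}
A convergent spectral method describes a solution operator at every accuracy, and an FNO that keeps these descriptions separate can be trained at the rate $M^{-1}$. This rate is optimal, and it holds for all four equations treated in \cite{CSW}.

Two ranges remain open. For polynomial $g$ with $a\le d$ and $d(p-1)\ge2(\beta-s)$, we do not know whether Theorem~\ref{thm:learn}(ii) is sharp. By Proposition~\ref{prop:stab}(ii), a slower rate than $M^{-1}$ could only come from schemes that are accurate at time $T$ but not at earlier times. For smooth $g$, our exponents do not match when $\chi>0$ and $q>2$.

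\begin{thebibliography}{99}\small
\bibitem{ADM} B.~Adcock, N.~Dexter and S.~Moraga, \emph{Optimal deep learning of holomorphic operators between Banach spaces}, NeurIPS, 2024.
\bibitem{BL} P.~L.~Bartlett and P.~M.~Long, \emph{Prediction, learning, uniform convergence, and scale-sensitive dimensions}, J. Comput. System Sci., 56 (1998).
\bibitem{BGKP} H.~B\"olcskei, P.~Grohs, G.~Kutyniok and P.~Petersen, \emph{Optimal approximation with sparsely connected deep neural networks}, SIAM J. Math. Data Sci., 1 (2019).
\bibitem{BFN} S.~Brugiapaglia, N.~R.~Franco and N.~H.~Nelsen, \emph{A short tour of operator learning theory: Convergence rates, statistical limits, and open questions}, arXiv:2603.00819.
\bibitem{CSW} N.~Chandramoorthy, D.~Sanz-Alonso and N.~Waniorek, \emph{From spectral methods to sample complexity bounds for Fourier neural operators}, arXiv:2607.00320.
\bibitem{CS} J.~Chen and D.~Sanz-Alonso, \emph{Optimal multiscale learning of linear operators}, arXiv:2606.16913.
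\bibitem{DMM} I.~Doron-Arad, I.~Mehalel and E.~Mossel, \emph{Online realizable regression and applications for ReLU networks}, arXiv:2602.19172.
\bibitem{FTO} T.~Furuya, K.~Taniguchi and S.~Okuda, \emph{Quantitative approximation for neural operators in nonlinear parabolic equations}, arXiv:2410.02151.
\bibitem{GG} P.~Gaillard and S.~Gerchinovitz, \emph{A chaining algorithm for online nonparametric regression}, COLT, 2015.
\bibitem{GLT} P.~Grohs, S.~Lanthaler and M.~Trautner, \emph{Theory-to-practice gap for neural networks and neural operators}, arXiv:2503.18219.
\bibitem{Guo} B.-Y.~Guo, \emph{Spectral Methods and Their Applications}, World Scientific, 1998.
\bibitem{HWZ} L.~D.~Hoang, S.~Wang and J.~Zech, \emph{Minimax operator learning for holomorphic maps between Hilbert spaces}, arXiv:2610.07295.
\bibitem{KLMh} N.~Kovachki, S.~Lanthaler and H.~Mhaskar, \emph{Data complexity estimates for operator learning}, arXiv:2405.15992.
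\bibitem{KLMi} N.~Kovachki, S.~Lanthaler and S.~Mishra, \emph{On universal approximation and error bounds for Fourier neural operators}, J. Mach. Learn. Res., 22 (2021).
\bibitem{LSZ} G.~Lei, L.~Shi and D.-X.~Zhou, \emph{Fine-grained generalization bounds for deep convolutional neural operators}, arXiv:2612.42829.
\bibitem{Li} Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart and A.~Anandkumar, \emph{Fourier neural operator for parametric partial differential equations}, ICLR, 2021.
\bibitem{LMM} K.~O.~Lye, S.~Mishra and R.~Molinaro, \emph{A multi-level procedure for enhancing accuracy of machine learning algorithms}, European J. Appl. Math., 32 (2021).
\bibitem{Row} J.~Rowbottom, S.~Fresca, P.~Lio, C.-B.~Sch\"onlieb and N.~Boull\'e, \emph{Multi-level Monte Carlo training of neural operators}, arXiv:2505.12940.
\bibitem{SH} J.~Schmidt-Hieber, \emph{Nonparametric regression using deep neural networks with ReLU activation function}, Ann. Statist., 48 (2020).
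\bibitem{SST} N.~Srebro, K.~Sridharan and A.~Tewari, \emph{Smoothness, low noise and fast rates}, NeurIPS, 2010.
\bibitem{Y} D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks, 94 (2017).
\end{thebibliography}

\appendix
\section{Background on Quantized Networks and Multilevel FNOs}
We repeatedly use $z=\sigma(z)-\sigma(-z)$ to carry a value through a layer. This costs two channels and a bounded number of bits per layer.

\subsection{Multilayer Perceptrons}
An MLP is a composition of affine maps with $\sigma$ between them. Its depth is the number of affine maps. In the next two lemmas, $\zeta\ge1$, $0<\delta<1/2$ and $b=\log(2\zeta/\delta)$. Enlarging $\zeta$ by a factor of at most two, we may assume that it is a power of two.

\begin{lemma}\label{lem:poly}
For a polynomial $g$ as in Section~\ref{ssec:class}, there is an MLP $\Phi$ with $|\Phi-g|\le\delta$ on $[-\zeta,\zeta]^{d_*}$, width at most $r$, and depth and bit length at most $rb$.
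\end{lemma}
\begin{proof}
For $y\in[0,1]$ set $y_0=z_0=y$ and
\[
y_i=2\sigma(y_{i-1})-4\sigma(y_{i-1}-\tfrac12),\qquad z_i=4z_{i-1}-y_i.
\]
By the proof of \cite[Proposition 2]{Y}, the function $\phi_m(y)=4^{-m}z_m=y-\sum_{i=1}^m4^{-i}y_i$ is the piecewise linear interpolant of $y^2$ with mesh $2^{-m}$. It maps $[0,1]$ to itself, and $0\le\phi_m(y)-y^2\le4^{-m}$. Each step of the recursion uses a bounded number of weights of bounded length, and the last factor has length $2m$. So $\phi_m$ has bounded width, and depth and bit length $O(m)$.

The map $(x,y)\mapsto\phi_m(|x+y|/2)-\phi_m(|x-y|/2)$ sends $[-1,1]^2$ to $[-1,1]$ and is within $4^{-m}$ of $xy$. Composing at most $p$ copies approximates any monomial of degree at most $p$ on $[-1,1]^{d_*}$ to within $p4^{-m}$. The coefficients of $y\mapsto g(\zeta y)$ are at most $r\zeta^p$. Round them to multiples of $4^{-m}$ and combine the monomial networks, evaluated at $y=z/\zeta$. The error is at most $r\zeta^p4^{-m}$, which is below $\delta$ for some $m\le rb$.
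\end{proof}

\begin{lemma}\label{lem:smooth}
For $g$ as in Section~\ref{sec:smooth} and $Q=\zeta^{d_*}\delta^{-d_*/\alpha}$, there is an MLP $\Phi$ with $|\Phi-g|\le\delta$ on $[-\zeta,\zeta]^{d_*}$, depth at most $rb$, width at most $rQ$ and bit length at most $rQb^3$.
\end{lemma}
\begin{proof}
We use \cite[Theorem 5]{SH} in the following form. For $0<\delta'<1/2$, each function in the unit ball of $W^{\alpha,\infty}([0,1]^{d_*})$ is uniformly within $\delta'$ of an MLP of depth $\dep\le r\log(1/\delta')$ and width $\wid\le r\delta'^{-d_*/\alpha}$, with at most $r\delta'^{-d_*/\alpha}\log(1/\delta')$ nonzero parameters, all in $[-1,1]$.

Let $Z$ be the least power of two above $\max\{1,C_g\}(2\zeta)^\alpha$. Apply the theorem to each component of $y\mapsto Z^{-1}g(2\zeta y-\zeta\one)$, with $\delta'=\delta/(2Z\tilde d)$. The networks have $\dep\le rb$, $\wid\le rQ$ and at most $rQb$ nonzero parameters.

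Round each parameter toward zero to a multiple of $2^{-b'}$. By induction on $i$, the outputs of layer $i$ are bounded by $(\wid+1)^i$ and change by at most $i2^{-b'}(\wid+1)^i$. The final change is therefore at most $\delta'$ for some $b'\le rb^2$. It remains to place the components in parallel, prepend the layer $z\mapsto\sigma((z+\zeta\one)/(2\zeta))$, and multiply the output by $Z$.
\end{proof}

\subsection{Gates and Multilevel FNOs}
\begin{proof}[Proof of Lemma~\ref{lem:gate}]
By rescaling the input and output we may replace $r_*\eps_\ell$ by $1$. For $h\ge0$, the function $\operatorname{cl}(z,h)=\sigma(z+h)-\sigma(z-h)-h$ clamps $z$ to $[-h,h]$; we apply it componentwise. Let $B=3^{\ell d/2}$. By the construction in Lemma~\ref{lem:poly}, some MLP $\Phi$ of bounded width and depth at most $r\ell$ is within $1/2$ of $|z|^2$ on $[-B,B]^{d_*}$. On the grid $\X_{N_\ell}$ define
\[
w=\operatorname{cl}(v,B),\qquad m=\frac1{|\X_{N_\ell}|}\sum_x\Phi(w(x)),\qquad
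\mathcal N_\ell(v)=\operatorname{cl}\bigl(w,B\sigma(3-m)\bigr).
\]
The average is the multiplier with symbol $\one_{k=0}$, so this is an FNO of the stated size.

If $\|v\|\le1$, then $w=v$ and $m\le3/2$ by \eqref{eq:nik}, so the output is $v$. For general $v$, either $m\ge3$ and the output is zero, or $m<3$ and $\|\mathcal N_\ell(v)\|^2\le\|w\|^2\le m+1/2<4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:struct}]
(i) Put $n'=n_L$. Every grid $\X_n$ used in $\Psi$ is contained in $\X_{n'}$. For $v\in L^2_{n'}$ with $\|v\|_\infty\le B$, the grid function
\[
v^\circ=\sigma(v-B\one_{\X_{n'}\setminus\X_n})-\sigma(-v-B\one_{\X_{n'}\setminus\X_n})
\]
equals $v$ on $\X_n$ and vanishes on the rest of $\X_{n'}$. By the formula for the discrete Fourier transform, the multiplier with symbol $(|\X_{n'}|/|\X_n|)\one_{\K_n}$ maps $v^\circ$ to $\I_nv$. Thus, on bounded sets, $\I_n$ is a two-layer FNO with cutoff $n'$.

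Since $\I_n=\I_n\I_{n'}$, a layer with cutoff $n$ is the same layer with cutoff $n'$, padded with zero coefficients, followed by $\I_n$. All intermediate values are bounded for inputs in $\U_a$. So each block and each gate can be implemented with cutoff $n'$, at the cost of a constant factor in width and depth. Run the levels one after another, with spare channels carrying the input, the output of the previous block and the partial sum.

(ii) The omitted terms have total norm at most $2r_*\sum_{i>\ell}\eps_i=2r_*\eps_\ell/(3^a-1)\le3r_*\eps_\ell$, because $a>1/2$.

(iii) At most $2\cdot4^b$ numbers have length $b\ge1$. Given $P\ge1$ and $x=1/(8P)$, summing over all dyadic $w$ gives $\sum_wx^{\operatorname{length}(w)}\le1+2/P$. The number of vectors in $\R^P$ of total length at most $\bits$ is therefore at most
\[
x^{-\bits}(1+2/P)^P\le e^2(8P)^{\bits}.
\]
At level $\ell$ there are at most $\dep_\ell\wid_\ell$ choices of depth and latent dimension, each with $P\le r\dep_\ell\wid_\ell^2n_\ell^d\le e^{r\ell}$ parameters. Hence there are at most $\exp(r\ell\bits_\ell)$ cells.
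\end{proof}

\section{FNO Emulation of a Spectral Scheme}
In this appendix $\tau=T/J\le1$, and $g$ is of either type. We write \eqref{eq:step} as
\[
\Sol_{\tau,N}(v)=\M_1v+\M_2g(v)+\mathcal Bf,\qquad
\M_1=\mathcal B(\tau^{-1}+\gamma\A^\eta),\quad\M_2=-\mathcal B\D.
\]
For $k\ne0$, choose a common orthonormal eigenbasis of $A(k)$ and $P(k)$. On a basis vector in the range of $P(k)$ with $A(k)$-eigenvalue $x$, the symbols of $\M_1$ and $\mathcal B$ act as $1-\theta(x)$ and $\theta(x)/x$, where
\[
\theta(x)=\frac x{\tau^{-1}+\gamma x^\eta+x}\le\min\{1,\tau x\}.
\]
On the other basis vectors both vanish. Since $0\le\eta<1$, the function $\theta(x)$ increases and $\theta(x)/x$ decreases.

\begin{lemma}\label{lem:onestep}
For all $e,w\in L^2$, we have $\|\M_1e+\M_2w\|^2\le(1+\tau)\|e\|^2+r\tau\|w\|^2$.
\end{lemma}
\begin{proof}
For $k\neq0$, let $e'$ and $y'$ be the components of $\hat e(k)$ and $\widehat{\D w}(k)$ along one basis vector. By convexity,
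\[
\bigl|(1-\theta)e'-\theta y'/x\bigr|^2\le(1-\theta)|e'|^2+\theta|y'|^2/x^2\le|e'|^2+\tau|y'|^2/x.
\]
Here $|y'|^2/x\le r|k|^{2s-\beta}|\hat w(k)|^2\le r|\hat w(k)|^2$. At $k=0$ the output has modulus at most $|\hat e(0)|+r\tau|\hat w(0)|$, whose square is at most $(1+\tau)|\hat e(0)|^2+r\tau|\hat w(0)|^2$. Sum over components and frequencies.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $u\in\U_a$, $v^j=\Sol_{\tau,N}^j(\I_Nu)$ and $G=1+\max_{j<J}\|g(v^j)\|$. For $\lambda\in\{1,2,4,\dots\}$, let $\Delta_\lambda$ project onto the frequencies $\lambda\le|k|<2\lambda$. Then
\[
\|\Delta_\lambda v^j\|_\infty\le r\bigl(\lambda^{d/2-a}+\lambda^{d/2+s-\beta}G\bigr)\qquad(0\le j\le J).
\]
\end{lemma}
\begin{proof}
On this shell the eigenvalues of $\A$ are at least $x_0=c\lambda^\beta$. With $\theta_0=\theta(x_0)$, monotonicity gives
\[
\|\Delta_\lambda v^{j+1}\|\le(1-\theta_0)\|\Delta_\lambda v^j\|+\frac{\theta_0}{x_0}\|\Delta_\lambda(f-\D g(v^j))\|
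\le(1-\theta_0)\|\Delta_\lambda v^j\|+\theta_0\,r\lambda^{s-\beta}G.
\]
By \eqref{eq:interp}, $\|\Delta_\lambda v^0\|\le r\lambda^{-a}$. Induction yields $\|\Delta_\lambda v^j\|\le r\max\{\lambda^{-a},\lambda^{s-\beta}G\}$. Now apply \eqref{eq:nik}.
\end{proof}

\begin{lemma}[Emulation]\label{lem:emul}
Let $n\ge N$, $\zeta,\Lambda\ge1$ and $0<\delta<1/2$. Suppose that, on the ball $|z|\le\zeta$, the function $g$ is $\Lambda$-Lipschitz and an MLP $\Phi$ satisfies $|\Phi-g|\le\delta$. Suppose also that
\begin{equation}\label{eq:quad}
\|\Pi_N(\I_ng(v)-g(v))\|\le\delta\qquad\text{for all }v\in L^2_N\text{ with }\|v\|_\infty\le\zeta.
\end{equation}
Then there is an FNO $\Theta$ with cutoff $n$ and values in $L^2_N$ such that
\[
\dep(\Theta)\le\dep(\Phi)+1,\quad\wid(\Theta)\le\wid(\Phi)+r,\quad
\bits(\Theta)\le r\Bigl(\bits(\Phi)+\dep(\Phi)+N^d\log\frac{N\zeta\Lambda}{\tau\delta}\Bigr),
\]
and the following holds. Put $\Gamma=r_0(1+r_0\tau\Lambda^2)^{J/2}$, for a suitable class constant $r_0\ge2$. If $\Gamma\delta\le(2N+1)^{-d/2}$, then every trajectory $v^0,\dots,v^J\in L^2_N$ of $\Sol_{\tau,N}$ with $\max_j\|v^j\|_\infty\le\zeta-1$ satisfies $\|\Theta^J(v^0)-v^J\|\le\Gamma\delta$.
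\end{lemma}
\begin{proof}
The symbols of $\M_1,\M_2$ and the Fourier coefficients of $\mathcal Bf$ are supported in $\K_N$. They are bounded by $r$, by Lemma~\ref{lem:onestep} and $\|\mathcal B\|\le\tau$. Round their real and imaginary parts toward zero to multiples of $2^{-b}$. This preserves conjugate symmetry. Call the results $\tilde\M_1,\tilde\M_2,\tilde f$, and set
\[
\Theta(v)=\tilde\M_1v+\tilde\M_2\I_n\Phi(v)+\tilde f.
\]
The first $\dep(\Phi)$ layers of $\Theta$ act pointwise and produce $\sigma(\pm v)$ and $\sigma(\pm\Phi(v))$ on $\X_n$. One Fourier layer produces $\sigma(\pm\Theta(v))$, and the projection takes the difference. The bit length is at most $r(\bits(\Phi)+\dep(\Phi)+N^db)$.

If $\|v\|_\infty\le\zeta$, then $|\Phi(v)|\le r\Lambda\zeta$, so the rounding error
\[
\xi(v)=\Theta(v)-\M_1v-\M_2\I_n\Phi(v)-\mathcal Bf
\]
has norm at most $r2^{-b}(\Lambda\zeta+N^{d/2})$. Choose $b\le r\log(N\zeta\Lambda/(\tau\delta))$ so that this is at most $\tau\delta$.

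Let $\tilde v^j=\Theta^j(v^0)$ and $e^j=\tilde v^j-v^j\in L^2_N$. Then $e^0=0$ and
\[
e^{j+1}=\M_1e^j+\M_2w^j+\xi(\tilde v^j),\qquad w^j=\Pi_N\bigl(\I_n\Phi(\tilde v^j)-g(v^j)\bigr).
\]
Suppose that $\|e^j\|\le\Gamma\delta$. By \eqref{eq:nik}, $\|e^j\|_\infty\le1$, and so $\|\tilde v^j\|_\infty\le\zeta$. Inserting $\I_ng(\tilde v^j)$ and $g(\tilde v^j)$, and using \eqref{eq:nik} and \eqref{eq:quad}, gives $\|w^j\|\le2\delta+\Lambda\|e^j\|$. Young's inequality and Lemma~\ref{lem:onestep} now give
\[
\|e^{j+1}\|^2\le(1+\tau)\|\M_1e^j+\M_2w^j\|^2+(1+\tau^{-1})\tau^2\delta^2
\le(1+r\tau\Lambda^2)\|e^j\|^2+r\tau\delta^2,
\]
where $r$ does not depend on $r_0$. If this holds up to step $j<J$, then $\|e^{j+1}\|^2\le rT(1+r\tau\Lambda^2)^J\delta^2\le\Gamma^2\delta^2$ for large $r_0$. This closes the induction.
\end{proof}

\section{Proofs for Section~\ref{sec:poly}}
\subsection{Proof of Pointwise Stability}
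\begin{proof}[Proof of Proposition~\ref{prop:stab}]
By \eqref{eq:interp}, $\|v^0\|_\infty\le r$. Thus $\|v^j\|\le r$ for $0\le j\le J$.

(i) Let $y=\max\{1,\max_{j\le J}\|v^j\|_\infty\}$, which is finite. Since $|g(z)|\le r(1+|z|^p)$, the $L^2$ bound gives $G\le ry^{p-1}$ in Lemma~\ref{lem:shell}. Also $\beta-s>d/2$, because $p\ge2$. For dyadic $\lambda_0\ge1$, bound the frequencies $|k|<\lambda_0$ by \eqref{eq:nik} and sum Lemma~\ref{lem:shell} over $\lambda\ge\lambda_0$. This gives
\[
y\le r\lambda_0^{d/2}+r\lambda_0^{d/2+s-\beta}y^{p-1}.
\]
Let $\lambda_0$ be the least power of two with $\lambda_0^{\beta-s}\ge y^{p-1}$. Then $y\le ry^{d(p-1)/(2(\beta-s))}$. The exponent is less than one, so $y\le r$.

(ii) Fix $N$ and $J$ as in Condition~\ref{cond}. The condition also applies to $(m,J)$ for every $N_*\le m\le N$; denote the iterates by $v^j_m$. Put $m_i=\min\{2^iN_*,N\}$. Comparing with $u(j\tau)$ and using \eqref{eq:nik}, we get
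\[
\|v^j_{m_{i+1}}-v^j_{m_i}\|_\infty\le(4m_i+1)^{d/2}\,2Rm_i^{-a}\qquad(1\le j\le J).
\]
The sum over those $i$ with $m_i<N$ is at most $r$, because $a>d/2$. Finally, $\|v^j_{N_*}\|_\infty\le(2N_*+1)^{d/2}V$.
\end{proof}

\subsection{Proof of Approximation Bound}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We claim that there is a constant $r_1$, independent of $r_*$, such that for large $r_*$ and every $\ell\ge0$ some block satisfies
\begin{equation}\label{eq:block}
\sup_{u\in\U}\|\Psi_\ell(u)-\Sol(u)\|\le r_1\eps_\ell.
\end{equation}
Condition~\ref{cond} gives $\|\Sol(u)\|\le V+R$. So the zero block works for the finitely many levels with $N_\ell<N_*$.

For the other levels take $N=N_\ell$, $J=J_\ell$ and $n=n_\ell$. Then $\tau\le\eps_\ell\le N^{-a}\le3^a\eps_\ell$ and $\tau^{-1}\le r\eps_\ell^{-1}$. Condition~\ref{cond} provides a step with $\|v^J-\Sol(u)\|\le3^aR\eps_\ell$. Since $n\ge pN$, we have $g(v)\in L^2_n$ for $v\in L^2_N$, so the left side of \eqref{eq:quad} vanishes. We apply Lemmas~\ref{lem:poly} and~\ref{lem:emul} with $\delta=\eps_\ell/\Gamma$. This is allowed because $\eps_\ell=(2N+1)^{-a}\le(2N+1)^{-d/2}$. The remaining parameters are as follows.
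\begin{itemize}
\item For $\Sstab$, take $\zeta=V_\infty+1$ and $\Lambda\le r$. Then $\Gamma\le r$, and $\log(1/\delta)\le r\ell$.
\item For $\Spoly$, \eqref{eq:nik} allows $\zeta=rN^{d/2}$ and $\Lambda=r\zeta^{p-1}$. Then $\log\Gamma\le r\ell J$, and $\log(1/\delta)\le r\ell\eps_\ell^{-1}$.
\end{itemize}
In both cases $\log(N\zeta\Lambda/(\tau\delta))\le r\ell\eps_\ell^{d/a-q}$ and $N^d\le\eps_\ell^{-d/a}$. Hence $\Theta$ meets the budgets \eqref{eq:budget} for large $r_*$. It takes values in $L^2_N$, so its block is $\Theta^J\circ\I_N$, and \eqref{eq:block} follows.

By \eqref{eq:block}, $\|\Psi_\ell(u)-\Psi_{\ell-1}(u)\|\le(1+3^a)r_1\eps_\ell$ on $\U$. If $r_*\ge(1+3^a)r_1$, every gate acts as the identity and the sum in \eqref{eq:Sigma} telescopes to $\Psi_L$. This proves the error bound. The bound on $|\Sigma_L|$ follows from Proposition~\ref{prop:struct}(iii) and \eqref{eq:budget}.
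\end{proof}

\subsection{Proof of Learning Bound}
Theorems~\ref{thm:learn} and~\ref{thm:sob} follow from Theorem~\ref{thm:approx} and the case $m=2$ of the next proposition.

\begin{proposition}\label{prop:stat}
Suppose that, for every $\ell\ge0$, each $\Sol\in\mathsf S$ is uniformly within $r_*\eps_\ell$ of an element of $\Sigma_\ell$, and that $\log|\Sigma_\ell|\le r\ell^m\eps_\ell^{-q}$. Then the conclusion \eqref{eq:rate} of Theorem~\ref{thm:sob} holds with $\log^{m+1}M$ in place of $\log^3M$.
\end{proposition}
\begin{proof}
Put $\delta_\ell=4r_*\eps_\ell$, and let $\hat\mu$ be the empirical measure of the sample.

\emph{Step 1: one event for all levels.} For a measurable set $E$,
\[
\E\,e^{-M\hat\mu(E)}=\bigl(1-(1-e^{-1})\mu(E)\bigr)^M\le e^{-M\mu(E)/2}.
\]
By Markov's inequality,
\begin{equation}\label{eq:rel}
\mu(E)\le2\hat\mu(E)+2x/M
\end{equation}
fails with probability at most $e^{-x}$. For $\ell\ge1$, apply this to the sets $\{u:\|\Psi'(u)-\Psi''(u)\|>2\delta_\ell\}$ with $\Psi',\Psi''\in\Sigma_\ell$, taking
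\[
x=x_\ell:=2\log|\Sigma_\ell|+\ell+\log(1/t).
\]
The total failure probability is at most $t\sum_{\ell\ge1}e^{-\ell}<t$. We work on the complementary event, which does not depend on $\Sol$ or $L$.

\emph{Step 2: tails of the error.} Let $\Psi\in\Sigma_L$ be an ERM for $\Sol$, and put $Y(u)=\|\Psi(u)-\Sol(u)\|$. The approximation hypothesis gives $\int Y^2\,d\hat\mu\le r_*^2\eps_L^2$. For $0\le\ell\le L$, choose $\Psi''\in\Sigma_\ell$ within $r_*\eps_\ell$ of $\Sol$, and put $Y_\ell(u)=\|\Psi^{[\ell]}(u)-\Psi''(u)\|$. Proposition~\ref{prop:struct}(ii) gives $|Y-Y_\ell|\le\delta_\ell$ on $\U$. In particular $Y\le\delta_0$, and
\[
\{Y>3\delta_\ell\}\subseteq\{Y_\ell>2\delta_\ell\}\subseteq\{Y>\delta_\ell\}.
\]
By \eqref{eq:rel},
\begin{equation}\label{eq:tail}
\mu(Y>3\delta_\ell)\le2\hat\mu(Y>\delta_\ell)+2x_\ell/M\qquad(1\le\ell\le L).
\end{equation}

\emph{Step 3: summing over levels.} For $1\le K\le L$ we have, pointwise on $\U$,
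\[
Y^\kappa\le(3\delta_K)^\kappa+\sum_{\ell=1}^K(3\delta_{\ell-1})^\kappa\one_{\{Y>3\delta_\ell\}},\qquad
\sum_{\ell\ge1}\delta_{\ell-1}^\kappa\one_{\{Y>\delta_\ell\}}\le rY^\kappa.
\]
The first inequality follows by considering the least $\ell$ with $Y>3\delta_\ell$. The second is a geometric sum. Integrate the first against $\mu$ and apply \eqref{eq:tail}, then the second. Since $\kappa\le2$, Jensen's inequality gives $\int Y^\kappa d\hat\mu\le(r_*\eps_K)^\kappa$. We obtain
\begin{equation}\label{eq:moment}
\int Y^\kappa\,d\mu\le r\eps_K^\kappa+\frac rM\Bigl(\log(e/t)+\sum_{\ell=1}^K\ell^m\eps_\ell^{\kappa-q}\Bigr).
\end{equation}
If $q<\kappa$, take $K=L$. The sum is bounded and $\eps_L^\kappa\le1/M$. If $q\ge\kappa$, let $K\le L$ be the least index with $\eps_K\le M^{-1/q}$. Then $K\le r\log M$, and the sum is at most $K^{m+1}\eps_K^{\kappa-q}\le rM^{1-\kappa/q}\log^{m+1}M$. In both cases the right side of \eqref{eq:moment} has the required size. This settles $\omega=0$.

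\emph{Step 4: Sobolev norms.} Let $0<\omega<a$ and $w=\Psi(u)-\Sol(u)$. Elements of $\Sigma_\ell$ take values in $L^2_{N_\ell}$, so the approximations in Step 2 give $\|w-\Pi_{N_\ell}w\|\le\delta_\ell$ for $\ell\le L$. The same bound holds for $\ell>L$, by the approximation hypothesis and $\Psi(u)\in L^2_{N_\ell}$. Splitting the frequencies into the sets $\K_{N_{\ell+1}}\setminus\K_{N_\ell}$ gives
\[
\|w\|_{H^\omega}^2\le Y^2+r\sum_{\ell\ge0}3^{2\omega\ell}\min\{Y,\delta_\ell\}^2\le rY^{2-2\omega/a}=rY^\kappa.
\]
For the second inequality, use $Y\le\delta_0$ and split the series at the first $\ell$ with $\delta_\ell\le Y$; both parts are geometric. Step 3 completes the proof.
\end{proof}

\subsection{Proof of Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $g=0$, $f=0$ and $A(k)=|k|^\beta$. The choice $\mathcal P_N=0$ gives the operator $\Sol_0=0$. Next let $\mathcal P_N=\Pi^*$, the projection onto the frequencies $\pm(1,0,\dots,0)$. For $j\ge1$,
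\[
v^j=\Bigl(1+\frac\tau{1+\gamma\tau}\Bigr)^{-j}\Pi^*\I_Nu.
\]
By \eqref{eq:interp}, these iterates are bounded pointwise for all $j$, and $v^J$ is within $r(N^{-a}+\tau)$ of $\Sol_1(u)=e^{-T}\Pi^*u$. Hence $\Sol_0,\Sol_1\in\Sstab$, and both satisfy \cite[Conditions 3.3 and 4.1]{CSW}. Let $\mathbf e$ be the first coordinate vector of $\R^{d_*}$.

(i) Choose a nonzero multiple $u_*\in\U_a$ of $\mathbf e\cos x_1$, and let $\Delta=\|\Sol_1(u_*)\|>0$. Let $\mu$ put mass $\varpi$ on $u_*$ and the rest on $0$, where $(1-\varpi)^M=2t$. In the stated range of $t$,
\[
\varpi\ge\frac{\log(1/(2t))}{2M}\ge\frac{\log(1/t)}{4M}.
\]
With probability $2t$ all inputs are zero, and then both operators generate the same data. For one $i\in\{0,1\}$, the conditional probability that $\|\hat\Sol(u_*)-\Sol_i(u_*)\|\ge\Delta/2$ is at least $1/2$. On that event the risk is at least $\varpi\Delta^2/4$.

(ii) Suppose first that $N\le M^{1/(2a+d)}$. For a small constant $c_1>0$, the function
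\[
u_*=c_1N^{-a}\bigl(\cos x_1-\cos((2N+2)x_1)\bigr)\mathbf e
\]
lies in $\U_a$ and vanishes on $\X_N$. Every $\Psi\in\Sigma$ therefore has $\Psi(u_*)=\Psi(0)$. With $\mu$ uniform on $\{0,u_*\}$, we get $\risk(\Psi,\Sol_1)\ge\|\Sol_1(u_*)\|^2/4\ge c_0N^{-2a}$, as required.

Now let $N>M^{1/(2a+d)}$ and take $\Sol=\Sol_0$. For $y\in\X_N$, let $u_y\in L^2_N$ equal $h\mathbf e$ at $y$ and vanish at the other grid points. If $h=c_1N^{-a}\le1$ with $c_1$ small, then $u_y\in\U_a$. Select $m=\min\{|\X_N|,M\}$ grid points. Let $\mu$ put mass $1/(4M)$ on each corresponding $u_y$ and the rest on $0$. The expected number of nonzero samples is $m/4$. So, with probability at least $1/2$, the set $E$ of selected points whose input is not sampled has $|E|\ge m/2$.

We build a bad minimizer. Its first layer computes $\sigma(u\cdot\mathbf e-\one_{\X_N\setminus E})$; the Fourier coefficients of this bias are at most one in modulus. The second layer takes the grid average. The result is $h/|\X_N|$ for $u=u_y$ with $y\in E$, and zero at every other atom of $\mu$. Double this value in each of the next $\lceil\log_2(|\X_N|/h)\rceil\le r\log(2N)$ layers, and pad with identity layers. If $z$ is the result, output $V(\sigma(z)-\sigma(z-1))\mathbf e$.

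This network lies in $\Sigma$ and has zero empirical risk. Its population risk is
\[
\frac{V^2|E|}{4M}\ge\frac{V^2}8\min\Bigl\{\frac{N^d}M,1\Bigr\}\ge\frac{V^2}8M^{-2a/(2a+d)}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:smooth}}
\subsection{Proof of Approximation Bound}
\begin{proof}[Proof of Theorem~\ref{thm:approxsm}]
It suffices to prove \eqref{eq:block} for $N=N_\ell\ge N_*$. The rest of the proof of Theorem~\ref{thm:approx} then applies with the new budgets.

Since $g$ is bounded, $G\le r$ in Lemma~\ref{lem:shell}. Sum that lemma over $\lambda\le\sqrt dN$, and bound the mean of $v^j$ by its $L^2$ norm. This gives $\|v^j\|_\infty\le\zeta-1$ with $\zeta=r\ell N^\chi$. As $\chi<d/2$, we also have $\zeta\le rN^{d/2}$. The function $g$ is globally Lipschitz, so $\Lambda\le r$ and $\Gamma\le r$. Put $\delta=\eps_\ell/\Gamma$.

To verify \eqref{eq:quad}, let $v\in L^2_N$ with $\|v\|_\infty\le\zeta$, and let $k\in\K_N$. By Bernstein's inequality, $x\mapsto g(v(x))e^{-ik\cdot x}$ is $rN\zeta$-Lipschitz. Its average over $\X_n$, which is the $k$th Fourier coefficient of $\I_ng(v)$, therefore differs from its integral by at most $rN\zeta/n$. The left side of \eqref{eq:quad} is thus at most $rN^{d+1}/n$. For $n=n_\ell$ and large $r_*$, this is at most $\delta$.

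In Lemma~\ref{lem:smooth} we now have $b\le r\ell$ and $Q\le r\ell^{d_*}\eps_\ell^{-q}$. Lemma~\ref{lem:emul} gives a network of depth at most $r\ell$, width at most $r\ell^{d_*}\eps_\ell^{-q}$ and bit length at most $r\ell^{d_*+3}\eps_\ell^{-q}+r\ell\eps_\ell^{-d/a}$. These constants do not depend on $r_*$. So for large $r_*$ the network is a cell, and its block satisfies \eqref{eq:block}.
\end{proof}

\subsection{Proof of Learning Bound}
\begin{proof}[Proof of Theorem~\ref{thm:learnsm}]
The upper bound is Proposition~\ref{prop:stat} with $m=d_*+4$. The operators $\Sol_0,\Sol_1$ above lie in $\Ssm$, so the proof of Theorem~\ref{thm:lower}(i) with $t=1/4$ gives the lower bound $c_0/M$.

For the other lower bound we use the classical construction with disjoint bumps. Choose $2M$ points $z_i\in\R^{d_*}$ with $|z_i|\le U$ and mutual distances at least $2h$, where $h=c_1M^{-1/d_*}\le1$. Let $\psi$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. For $\varsigma\in\{-1,1\}^{2M}$ put
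\[
\phi_\varsigma(z)=c_2h^\alpha\sum_i\varsigma_i\,\psi\bigl((z-z_i)/h\bigr),\qquad g=(\phi_\varsigma/C_D,0,\dots,0).
\]
For a small constant $c_2\le1/(2T)$, this $g$ is admissible. Take $\D w=-C_Dw_1\mathbf e$, $f=0$, and $\mathcal P_N$ the projection onto constants. Let $\Sol_\varsigma(u)$ be the constant function $z(T)$, where
\[
\dot z=\phi_\varsigma(z)\mathbf e,\qquad z(0)=\hat u(0).
\]
By \eqref{eq:interp}, the first iterate of the scheme is a constant within $r(N^{-a}+\tau)$ of $\hat u(0)$. The later iterates are explicit Euler steps for this equation, with step size $\tau$ if $\eta>0$ and $\tau/(1+\gamma\tau)$ if $\eta=0$. The vector field is bounded and Lipschitz uniformly in $h$ and $\varsigma$. Hence the iterates are bounded up to time $T$, and the final error is at most $r(N^{-a}+\tau)$. Thus $\Sol_\varsigma\in\Ssm$.

The trajectory starting from the constant input $z_i$ stays within $h/2$ of $z_i$, so $\Sol_\varsigma(z_i)=z_i+Tc_2h^\alpha\varsigma_i\mathbf e$. Let $\mu$ be uniform on these $2M$ inputs, and draw $\varsigma$ uniformly. At least $M$ inputs are not sampled, and their signs remain uniform given the data. Each contributes a conditional expected squared error of at least $(Tc_2h^\alpha)^2$. The expected risk, averaged over $\varsigma$, is therefore at least $\frac12(Tc_2h^\alpha)^2\ge c_0M^{-2\alpha/d_*}$.
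\end{proof}

\end{document}
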